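\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\NAME}{\textsc{Q-Dyad}}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{Q-DYAD: Optimal Round Complexity of\\ Quantum Federated Learning with Zero-Noise Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantum federated learning (QFL), a server contacts $S$ of $N$ heterogeneous clients per round. Each can evaluate about $K$ hardware-biased gradients, but only one or two gradients mitigated by zero-noise extrapolation (ZNE). The Q-ANCHOR method of Ngo et al.\ converges to the ZNE bias floor, with a factor $N/S$ in both the optimization term and the statistical term of its round complexity. We determine the optimal round complexity of this problem up to absolute constants. We first prove a lower bound for all randomized algorithms, including those with client memory and adaptive local steps. We then match it with \NAME, a method with stateless clients that adds gradient differences along a dyadic tree and spends ZNE only on the long edges. The optimization factor falls from $N/S$ to $1+\sqrt N/S$, the statistical term shrinks by a factor of at least $N$, and the term proportional to the squared raw bias disappears. With hardware noise switched off, the result also improves the factor $1+N^{2/3}/S$ of SCAFFOLD-M, which to our knowledge is the best classical guarantee without sample-wise smoothness.
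\end{abstract}

\section{Introduction}

Parameterized quantum circuits can be trained across many devices in the same way as classical models: the data stay with the clients, and a server combines their gradient information~\cite{fedavg,chenyoo}. Two errors then interact. Clients disagree because their data differ, and every client's gradient is biased because its hardware is noisy. Ngo, Nguyen, Xing and Thai~\cite{qanchor} call this \emph{double drift}. Their method, Q-ANCHOR, combines control variates with a reference gradient obtained by ZNE. Their main result~\cite[Theorem~2]{qanchor} is that, for an effective stepsize $\widetilde\eta\lesssim S/(N\sqrt{\beta^2+L_q^2})$,
\begin{equation}\label{eq:old}
\E\|\nabla f(\bar x^R)\|^2=\mathcal O\Big(\frac{\Phi_0-f^\star}{\widetilde\eta R}+\widetilde\eta\frac NS(\sigma^2+\kappa_v\sigma_q^2)+\widetilde\eta U_q^2+\frac{U_q^2}{\kappa_b^2}\Big).
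\end{equation}
Here $R$ is the number of rounds, $\Phi_0\ge f(x^0)$ is an initial Lyapunov value, and the other constants are recalled in Section~\ref{sec:setup}.

This bound leaves open how much communication double drift really requires, and classical theory does not supply the answer. Even for unbiased gradients, the best guarantee we know under bounded variance has a factor $1+N^{2/3}/S$~\cite{cheng}. The smaller factor $1+\sqrt N/S$ is known when a client can evaluate one smooth random sample at two points, so that the noise nearly cancels in the difference. Quantum measurements do not permit this, since two circuit executions have independent shot noise however close their parameters are. We show that the cancellation is unnecessary.

\medskip
\noindent\textbf{Contributions.} We prove the following.

\noindent\textbf{(i) A lower bound for all QFL algorithms.} Theorem~\ref{thm:lower} identifies the unavoidable cost of partial participation, heterogeneity, shot noise and error mitigation. The communication terms in this bound do not decrease with the number of local steps.

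\noindent\textbf{(ii) Dyadic ZNE correction (\NAME).} We give a gradient estimator in which independent noise does not accumulate along the trajectory. It needs no client memory and no round of full participation.

\noindent\textbf{(iii) A matching convergence analysis.} Theorem~\ref{thm:upper} attains the lower bound with no logarithmic loss, using at most two ZNE calls per client visit. With Q-ANCHOR's exact budget of one call, a variant still improves or matches every term of~\eqref{eq:old} (Proposition~\ref{prop:one}).

\noindent\textbf{(iv) The classical case.} For unbiased gradients and unrestricted heterogeneity, the optimal rate after start-up is $\sqrt{\beta F\sigma^2/(SKR)}+(1+\sqrt N/S)\beta F/R$.

\section{Preliminaries}

\subsection{Federated Optimization with Partial Participation}

We seek a point where $f=\frac1N\sum_{i=1}^Nf_i$ has a small gradient. Only client $i$ has access to $f_i:\mathbb R^d\to\mathbb R$. In every round a cohort of $S$ distinct clients is drawn uniformly, independently of the past. For vectors $a_1,\dots,a_N$ we write
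\[
\bar a=\frac1N\sum_i a_i,\qquad \Var_i(a_i)=\frac1N\sum_i\|a_i-\bar a\|^2 .
\]
The letters $c,C$ and the notation $\mathcal O(\cdot)$ refer to positive absolute constants in all our statements and proofs.

\subsection{Hardware Bias and Zero-Noise Extrapolation}

A gradient measured on a noisy device has a random error, caused by minibatching and finitely many shots, and a systematic error, caused by the device. We call such an evaluation a \emph{raw call}. A \emph{ZNE call} runs the circuit at several amplified noise levels and extrapolates to zero~\cite{temma,libenjamin}. As in~\cite{qanchor}, this is modeled by dividing the bias bound by $\kappa_b\ge1$ and multiplying the shot variance by $\kappa_v\ge1$. We use no other property of quantum circuits.

\section{Related Works}

\paragraph{Classical federated optimization.}
SCAFFOLD~\cite{scaffold} and SCAFFOLD-M~\cite{cheng} handle arbitrary heterogeneity under bounded variance (Table~\ref{tab}). Under sample-wise smoothness, Cheng et al.~\cite{cheng} reach the factor $1+\sqrt N/S$, and Patel et al.~\cite{patel} obtain an $\eps^{-3}$ heterogeneity term. The latter also prove lower bounds for zero-respecting methods. Tovmasyan et al.~\cite{tovmasyan} give sharp rates for SCAFFOLD under Hessian similarity between clients, which we do not assume.

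\paragraph{Variance reduction and biased oracles.}
Recursive gradient differences originate in SARAH and SPIDER~\cite{sarah,spider}. Nested and tree-structured versions appear in~\cite{snvrg} and in private optimization~\cite{asi,arora}, and the tree itself is that of the binary counting mechanism~\cite{dwork,chan}. We borrow this structure. We also borrow the allocation of samples across levels from multilevel Monte Carlo~\cite{giles} and the estimator of Horvitz and Thompson~\cite{ht}. Chayti and Karimireddy~\cite{chayti} showed that, given a cheap biased oracle, the cost of an accurate one can scale with the Lipschitz constant of the bias. That idea underlies our ZNE term. Their bound retains a noise term of order $1/K$ that does not decrease with $R$. For a single biased oracle, see~\cite{ajalloeian,shyam}.

\paragraph{Lower bounds.}
We use the zero-chains and random rotations of Carmon et al.~\cite{carmon}, and the Bernoulli masks and smoothed progress indicator of Arjevani et al.~\cite{arjevani}. The term $\cR_4$ below is essentially the bound of~\cite{arjevani}. The closest result to our term $\cR_2$ is due to Peng, Tang and Jia~\cite{peng}, who proved that individually smooth finite sums need $\Omega(N+\sqrt N\beta F/\eps^2)$ exact component calls. We use the same trade-off as they do: the chain is shortened by a factor $\sqrt N$, and each link requires $\Omega(N)$ components. Their theorem counts calls, so converting it to rounds loses a factor $K$. Our construction is different and has no such loss. They list noisy finite-sum oracles as an open direction.

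\paragraph{Quantum federated learning.}
Other recent work treats wireless communication~\cite{shaon} and aggregation across devices with different noise levels~\cite{qrail,emori}. We know of no improvement of~\eqref{eq:old}, and no lower bound, for the model with both raw and ZNE calls.

\begin{table}[t]
\centering
\caption{Rounds needed for $\E\|\nabla f\|^2\le\eps^2$ above the bias floor, with $\beta=F=1$ and start-up costs omitted. Here $v=\sigma^2+\sigma_q^2$, $v_Z=\sigma^2+\kappa_v\sigma_q^2$ and $\bar L=\min\{L_q,1\}$. No row assumes sample-wise smoothness.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Method & Gradients & Coefficient of $\eps^{-2}$ & Coefficient of $\eps^{-4}$\\
\midrule
SCAFFOLD~\cite{scaffold} & unbiased & $(N/S)^{2/3}$ & $\sigma^2/(SK)$\\
SCAFFOLD-M~\cite{cheng} & unbiased & $1+N^{2/3}/S$ & $\sigma^2/(SK)$\\
\NAME\ (optimal) & unbiased & $1+\sqrt N/S$ & $\sigma^2/(SK)$\\
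\midrule
Q-ANCHOR~\cite{qanchor} & raw and ZNE & $N/S$ & $Nv_Z/S+U_q^2$\\
\NAME\ (optimal) & raw and ZNE & $1+\sqrt N/S$ & $v/(SK)+\bar Lv_Z/S$\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimal Quantum Federated Optimization under Double Drift}

We fix the model, state the limit that every algorithm faces, and then present a method that reaches it.

\subsection{Problem Setup and Assumptions}\label{sec:setup}

\begin{assumption}[Smoothness]\label{a1}
Every $\nabla f_i$ is $\beta$-Lipschitz, and $f(x^0)-f^\star\le F$, where $f^\star=\inf f$.
\end{assumption}

\begin{assumption}[Client heterogeneity]\label{a2}
For some $G\in[0,\infty]$, $B\ge1$ and $\zeta_0<\infty$,
\[
\Var_i(\nabla f_i(x))\le G^2+(B^2-1)\|\nabla f(x)\|^2\ \text{ for all }x,\qquad \Var_i(\nabla f_i(x^0))\le\zeta_0^2 .
\]
\end{assumption}

\begin{assumption}[Raw oracle]\label{a3}
A raw call by client $i$ at $x$ has mean $\nabla f_i(x)+b_i(x)$ and variance at most $v:=\sigma^2+\sigma_q^2$. The map $b_i$ is $L_q$-Lipschitz and satisfies $\|b_i(x)\|\le U_q$.
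\end{assumption}

\begin{assumption}[ZNE oracle]\label{a4}
A ZNE call by client $i$ at $x$ has mean within distance $U_q/\kappa_b$ of $\nabla f_i(x)$ and variance at most $v_Z:=\sigma^2+\kappa_v\sigma_q^2$.
\end{assumption}

These conditions follow from Assumptions 1--5 and the ZNE model of~\cite{qanchor}. The value $G=\infty$ is allowed, and $\zeta_0$ only names a quantity that is always finite. The ZNE bias need not be continuous.

Every call uses fresh randomness. A sampled client may make $K+1$ raw calls, where $K\ge1$, and two ZNE calls, in any order. Q-ANCHOR makes $K+1$ raw calls and one ZNE call. In an \emph{$R$-round algorithm}, a client's query may depend on a random seed, on the cohorts drawn so far, on all answers from earlier rounds, and on that client's own answers in the current round. The output $\widehat x$ may depend on everything observed. Algorithms are defined for every dimension $d$.

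Put $\zeta^2=G^2+2(B^2-1)\beta F$ and $\bar L=\min\{L_q,\beta\}$. Both theorems are stated in terms of $\cR(\eps)=\cR_1+\dots+\cR_6$, where
\begin{align*}
\cR_1&=\frac{\beta F}{\eps^2},&
\cR_2&=\frac{\beta F}{S\eps^2}\min\Big\{\sqrt N,\frac\zeta\eps,\frac{\beta F}{\eps^2}\Big\},&
\cR_3&=\frac NS\log\Big(1+\frac{\zeta_0^2}{N\eps^2}\Big),\\
\cR_4&=\frac{\beta Fv}{SK\eps^4},&
\cR_5&=\mathbf 1_{\{U_q>\eps/8\}}\frac{v_Z}{S\eps^2},&
\cR_6&=\mathbf 1_{\{U_q>\eps/8\}}\frac{\bar LFv_Z}{S\eps^4}.
\end{align*}
Smoothness gives $\|\nabla f(x)\|^2\le2\beta(f(x)-f^\star)$, so only the range $\eps^2\le\beta F$ is of interest.

\subsection{Limits of Quantum Federated Learning}

\begin{theorem}[Lower Bound for All Algorithms]\label{thm:lower}
Let $N\ge2$, $B=1$, $0<\eps^2\le\min\{G^2,\beta F\}$ and $\zeta_0^2\le\min\{G^2,N\beta F\}$. For every $R$-round algorithm with $R\le c\,\cR(\eps)$, some instance of Assumptions~\ref{a1}--\ref{a4} has
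\[
\E\|\nabla f(\widehat x)\|^2\ge c\,\eps^2 .
\]
Moreover, for every $R$ and every algorithm, some instance has $\E\|\nabla f(\widehat x)\|^2\ge\min\{U_q^2/\kappa_b^2,\beta F\}$.
\end{theorem}

\paragraph{Proof sketch.}
The hard objective is a chain of blocks with $n$ hidden coordinates each. A block starts to affect the gradient only after more than half of the preceding block has been found. We split the objective into a public part, which reveals no new coordinate, and $n$ private parts, each of which reveals one coordinate of the current block. Giving the private parts to different clients forces $\Omega(1+n/S)$ rounds per block and costs a factor $\sqrt n$ in smoothness. This yields $\cR_1$ and $\cR_2$. Revealing the private part only with small probability yields $\cR_4$. Removing it from the raw oracle creates a bounded Lipschitz bias and yields $\cR_6$. One-dimensional examples give the remaining claims. Appendix~\ref{app:lower} contains the proof.

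\paragraph{Impact of double drift.}
Client drift costs $\cR_1+\cR_2+\cR_3$ rounds even with exact gradients. Hardware drift costs $\cR_5+\cR_6$ rounds even with identical clients. Neither cost decreases with $K$. Once $U_q$ exceeds the target accuracy, the number of rounds depends on how fast the raw bias varies and no longer on its size.

\subsection{\NAME: Dyadic ZNE Correction}

The server runs gradient descent, $x^{t+1}=x^t-g^t/(2\beta)$, and may spend several rounds on each estimate $g^t$. For $t\ge1$, let the \emph{level} $\tau(t)$ be the largest power of two dividing $t$. We obtain $g^t$ from $g^{t-\tau(t)}$ by adding an estimate of the change in gradient between $x^{t-\tau(t)}$ and $x^t$. Thus $g^t$ contains at most one noisy difference from each level.

\paragraph{Pooling.}
Suppose that each visit to client $i$ produces an independent report with mean $a_i$. The procedure $\textsc{Pool}(r)$ estimates $\bar a$ in $r+1$ rounds. Let $y_0$ be the average report in the first round. Let $I_i$ indicate that client $i$ appears in the next $r$ rounds, and let $Y_i$ be its average report in those rounds. The procedure returns
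\begin{equation}\label{eq:pool}
y_0+\frac1{N\pi}\sum_{i:I_i=1}(Y_i-y_0),\qquad \pi=1-(1-S/N)^r .
\end{equation}

\paragraph{Probes.}
Let $T$ be the power of two in $[32\beta F/\eps^2,64\beta F/\eps^2)$, and let $k=\lfloor(K+1)/2\rfloor\ge K/2$. A \emph{cheap probe} is the average of $k$ raw calls at one point. The \emph{reference probe}, its variance bound $V$, and a switching level $q$ are chosen as follows.
\begin{itemize}
\item If $U_q>\eps/8$, the reference probe is one ZNE call, $V=v_Z$, and $q$ is the largest power of two not exceeding $\min\{T,\max\{1,\beta/(2L_q)\}\}$, with $\beta/0=\infty$.
\item Otherwise, the reference probe is the cheap probe, $V=v/k$, and $q=1$.
\end{itemize}

\paragraph{Schedule.}
Put $A=2\cdot10^5$, $\Lambda(a)=N\log(1+a/N)$ and $m=\min\{\sqrt N,1+\zeta/\eps,T\}$. For $\tau\in\{1,2,4,\dots,T/2\}$, define
\[
u_\tau=\min\Big\{\tau,1+\frac\zeta\eps\Big\},\qquad
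w_\tau=\min\Big\{\frac\tau m,\frac m\tau\Big\}^{1/2},\qquad
(V_\tau,w'_\tau)=\begin{cases}(v/k,\ \tau^{-1/2}),&\tau<q,\\ (V,\ (q/\tau)^{1/2}),&\tau\ge q.\end{cases}
\]
The numbers of pooling rounds are
\begin{equation}\label{eq:schedule}
r_0=\Big\lceil\frac1S\Big(\Lambda\big(A(1+\zeta_0^2/\eps^2)\big)+\frac{AV}{\eps^2}\Big)\Big\rceil,\qquad
r_\tau=\Big\lceil\frac1S\Big(\Lambda\Big(\frac{Au_\tau^2}{w_\tau}\Big)+\frac{AV_\tau}{\eps^2w'_\tau}\Big)\Big\rceil .
\end{equation}

\begin{algorithm}[t]
\caption{\NAME: Dyadic ZNE Correction}\label{alg}
\begin{algorithmic}[1]
\Require Initial model $x^0$, accuracy $\eps$, and the constants of Assumptions~\ref{a1}--\ref{a4}
\State $g^0\gets\textsc{Pool}(r_0)$, where each visit reports a reference probe at $x^0$
\For{$t=1,\dots,T-1$}
\State $x^t\gets x^{t-1}-g^{t-1}/(2\beta)$ and $\tau\gets\tau(t)$
\State Select the cheap probe if $\tau<q$, and the reference probe otherwise
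\State $D^t\gets\textsc{Pool}(r_\tau)$, where each visit reports $\mathrm{probe}(x^t)-\mathrm{probe}(x^{t-\tau})$
\State $g^t\gets g^{t-\tau}+D^t$
\EndFor
\State \Return $\widehat x$, a uniformly random one of $x^0,\dots,x^{T-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\NAME\ Convergence to Stationarity]\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a4}, let $0<\eps^2\le\beta F$ and $\eps\ge8U_q/\kappa_b$. Algorithm~\ref{alg} uses at most $C\,\cR(\eps)$ rounds and satisfies $\E\|\nabla f(\widehat x)\|^2\le\eps^2$.
\end{theorem}

\begin{corollary}[Rate after $R$ Rounds]\label{cor}
For every $R\ge1$, either $\widehat x=x^0$ or the output of Algorithm~\ref{alg} with a suitable $\eps$ achieves, within $R$ rounds,
\begin{align*}
\E\|\nabla f(\widehat x)\|^2=\mathcal O\bigg(&\frac{\beta F}R+\min\Big\{\frac{\beta F\sqrt N}{SR},\Big(\frac{\beta F\zeta}{SR}\Big)^{2/3}\Big\}+\frac{\zeta_0^2}{N(e^{cSR/N}-1)}\\
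&+\sqrt{\frac{\beta Fv}{SKR}}+\min\Big\{U_q^2,\ \frac{v_Z}{SR}+\sqrt{\frac{\bar LFv_Z}{SR}}\Big\}+\frac{U_q^2}{\kappa_b^2}\bigg).
\end{align*}
\end{corollary}

\begin{proposition}[One ZNE Call per Visit]\label{prop:one}
Suppose that each visit allows only one ZNE call. A variant of Algorithm~\ref{alg} then attains the accuracy of Theorem~\ref{thm:upper} in $\mathcal O\big(\cR(\eps)+N\bar LF/(S\eps^2)\big)$ rounds, with $\cR$ evaluated at $\zeta=\infty$.
\end{proposition}

\paragraph{Proof sketch.}
A difference of level $\tau$ is needed once every $2\tau$ steps. Its spread across clients grows like $\tau^2\eps^2$, while its oracle noise does not grow with $\tau$. Per step, controlling the spread therefore costs about $\tau$ client visits, and controlling the noise costs about $V_\tau/(\tau\eps^2)$. The first cost peaks at $\tau\approx m$. Beyond that level, either Assumption~\ref{a2} caps the spread or pooling reaches almost every client. The second cost peaks at $\tau=1$ for cheap probes and at $\tau=q$ for reference probes. Each cost decays geometrically away from its peak, so the costs add without a logarithmic factor. The biases telescope along the tree, leaving one reference bias and the change in raw bias over fewer than $q$ steps. Appendix~\ref{app:upper} proves all three statements.

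\paragraph{Discussion.}
In their common range, Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to absolute constants in $R$ and $\eps$. Instances with $B=1$ are also valid for larger $B$, so the agreement extends to every $B$ once $\eps\le G/\sqrt N$.

Optimizing $\widetilde\eta$ in~\eqref{eq:old} gives the Q-ANCHOR row of Table~\ref{tab}. Our statistical coefficient is smaller by a factor of order at least $N\min\{K,\beta/\bar L\}$, and this gain persists with one ZNE call. The start-up term is also smaller than its counterpart in~\eqref{eq:old}. Indeed, the first term of~\eqref{eq:old} is at least of order $N\Gamma/(SR)$, where $\Gamma$ is the initial error of the ZNE controls, and one may take $\zeta_0^2\le2\Gamma+2U_q^2/\kappa_b^2$.

Setting $U_q=\sigma_q=0$ gives contribution (iv). For $S\le\sqrt N$, it improves the optimization term of SCAFFOLD-M by a factor $N^{1/6}$. That method has no start-up term because it queries every client before the first round. Under random participation alone, Theorem~\ref{thm:lower} shows that the term is necessary.

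\section{Conclusion}

We determined the round complexity of federated nonconvex optimization with a cheap biased oracle and a scarce mitigated one. A dyadic estimator attains it, although the noise in different evaluations never cancels.

The results have several limitations. We do not claim optimality for nearly identical clients ($G<\eps$), for $B>1$ with $\eps>G/\sqrt N$, or for the logarithm in $\cR_3$ when $\zeta_0^2>N\beta F$. The lower bound concerns high-dimensional instances of the oracle model, and particular circuit families may be easier. The algorithm needs the problem constants, its numerical constants are not optimized, and we report no experiments.

\appendix
\section*{Appendix}

\section{Proof of the Lower Bound}\label{app:lower}

We take $x^0=0$. Each argument below bounds the error averaged over a random instance, so some fixed instance has at least that error. The notation for the construction is local to this appendix.

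\paragraph{Step I: a chain with public and private parts.}
Fix two nondecreasing $C^\infty$ functions on $\mathbb R$. The function $\theta$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\phi$ is odd, equals $t$ on $[-1,1]$, and equals $2$ on $[3,\infty)$.

Let $n\ge1$ and $J\ge3$. For $z=(z_{j,l})\in\mathbb R^{J\times n}$, call the coordinates with first index $j$ \emph{block $j$}, and set
\[
s_j=\frac1n\sum_{l=1}^n\theta(2\sqrt n\,z_{j,l}-1),\qquad
p_j=2+\frac1n\sum_{l=1}^n\phi(\sqrt n\,z_{j,l})\in[0,4],
\]
\[
\psi_0=1,\qquad\psi_j=\theta(8s_j-5),\qquad\widetilde\psi_j=\theta(8s_j-4),\qquad
\chi_j=\psi_{j-1}\,\theta\Big(1-\sum_{h\ge j}\widetilde\psi_h^{\,2}\Big).
\]
The chain, its private parts and its public part are
\[
H=-\sum_{j=1}^J\psi_{j-1}p_j,\qquad
Q_l=-\sqrt n\sum_{j=2}^J\chi_j\,\phi(z_{j,l}),\qquad
P=H-\frac1n\sum_{l=1}^nQ_l .
\]

\begin{lemma}[Regularity and large gradient]\label{lem:chain}
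At every point, $-4J\le H\le0$, $\|\nabla H\|\le C\sqrt J$, $\|\nabla^2H\|\le C$, and $\|\nabla Q_l\|,\|\nabla^2Q_l\|\le C\sqrt n$. Each $Q_l$ vanishes near $0$. If $s_J(z)<3/4$, then $\|\nabla H(z)+z/2\|\ge1/4$.
\end{lemma}

\begin{proof}
The functions $s_j$ and $p_j$ depend only on block $j$. Their partial derivatives are $\mathcal O(n^{-1/2})$, and their Hessians are diagonal with bounded entries. Hence $s_j,p_j,\psi_j,\widetilde\psi_j$ have values, gradients and Hessians of norm $\mathcal O(1)$. The summands of $H$ with even $j$ involve disjoint sets of blocks, and so do those with odd $j$. This gives the bounds on $H$.

Let $\Sigma_j=\sum_{h\ge j}\widetilde\psi_h^{\,2}$. Its Hessian is block diagonal with norm $\mathcal O(1)$, and
\[
\|\nabla\Sigma_j\|^2=4\sum_{h\ge j}\widetilde\psi_h^{\,2}\|\nabla\widetilde\psi_h\|^2\le C\Sigma_j .
\]
All derivatives of $\theta$ vanish on $(-\infty,0]$. Therefore $\chi_j$ and its derivatives vanish outside the set $\{s_{j-1}>5/8,\ \Sigma_j<1\}$, and its first two derivatives are $\mathcal O(1)$ on that set. Since $\Sigma_j<1$ forces $s_h<5/8$ for all $h\ge j$, these sets are disjoint for different $j$. So at most one summand contributes to the derivatives of $Q_l$ at any point, which proves their bounds. Near $0$ every $s_j$ is zero, and hence $Q_l=0$.

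Finally, let $j$ be the first index with $s_j<3/4$. Then $\psi_{j-1}=1$, and more than $n/4$ indices $l$ satisfy $\sqrt n z_{j,l}<1$. Because $\psi_j$ is nondecreasing in each coordinate and $p_{j+1}\ge0$ when $j<J$, we have $\partial_{j,l}H\le-\phi'(\sqrt nz_{j,l})/\sqrt n\le0$. If $|\sqrt nz_{j,l}|\le1$, then $\phi'=1$ and $\partial_{j,l}H+z_{j,l}/2\le-1/(2\sqrt n)$. If $\sqrt nz_{j,l}<-1$, the term $z_{j,l}/2$ gives the same inequality. Summing the squares over these $l$ proves the last claim.
\end{proof}

For $2\le j\le J$, a set $I$ of coordinates has \emph{stage $j$} if it consists of blocks $1,\dots,j-1$ and at most $n/2$ coordinates of block $j$. Define the open set
\[
\Omega_I=\{z:\ |z_e|<1/(2\sqrt n)\text{ for all }e\notin I\}.
\]
Write $z_O$ for $z$ with the coordinates outside $O$ set to zero.

\begin{lemma}[Locality]\label{lem:local}
Let $I$ have stage $j$, let $z\in\Omega_I$, and let $O\supseteq I$. Then $s_J(z)\le1/2$ and $P(z)=P(z_O)$. If $(j,l)\in O$, then also $Q_l(z)=Q_l(z_O)$.
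\end{lemma}

\begin{proof}
On $\Omega_I$ we have $s_j\le1/2$, and $s_h=0$ for $h>j$. Thus $\psi_h=\widetilde\psi_h=0$ for $h\ge j$. It follows that $\chi_j=\psi_{j-1}$ and that $\chi_h=0$ for $h>j$. Up to functions of the first $j-1$ blocks,
\[
Q_l=-\psi_{j-1}\sqrt n\,\phi(z_{j,l}),\qquad
P=-\frac{\psi_{j-1}}n\sum_{l=1}^n\big[\phi(\sqrt nz_{j,l})-\sqrt n\,\phi(z_{j,l})\big]
\]
on $\Omega_I$. For $(j,l)\notin I$, both arguments of $\phi$ lie in $[-1,1]$, so the bracket is zero. Since $z_O\in\Omega_I$, the claims follow.
\end{proof}

\paragraph{Step II: hiding the coordinates.}
Let $W\in\mathbb R^{d\times Jn}$ be a uniformly random matrix with orthonormal columns $W_e$. For $D\ge1$, define $\rho(x)=h(\|x\|/D)\,x$, where $h(t)=\phi(t)/t$ and $h(0)=1$. This map is the identity on the ball of radius $D$, and $\|\rho\|\le2D$. For $t\ge1$ and $i=0,1,2$ we have $|h^{(i)}(t)|\le Ct^{-i-1}$. So the first and second derivatives of $\rho$ have operator norms at most $C$ and $C/D$, in every dimension. Put
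\[
\widehat H(x)=H(W^\top\rho(x))+\tfrac14\|x\|^2,\qquad
\widehat Q_l(x)=Q_l(W^\top\rho(x)),\qquad
\widehat P=\widehat H-\frac1n\sum_l\widehat Q_l .
\]
Take $D$ to be a large absolute multiple of $\sqrt J$. By Lemma~\ref{lem:chain} and the chain rule, there is an absolute $C_0\ge1$ such that
\begin{equation}\label{eq:C0}
\widehat H(0)-\inf\widehat H\le4J,\qquad\|\nabla^2\widehat H\|\le C_0,\qquad
\|\nabla\widehat Q_l\|,\ \|\nabla^2\widehat Q_l\|\le C_0\sqrt n .
\end{equation}
If $\|x\|\ge D$, then $\|\nabla\widehat H(x)\|\ge D/2-C\sqrt J\ge1/4$. If $\|x\|<D$, then $W^\top\nabla\widehat H(x)=\nabla H(z)+z/2$ with $z=W^\top x$. In both cases,
\begin{equation}\label{eq:large}
s_J(W^\top\rho(x))<3/4\quad\Longrightarrow\quad\|\nabla\widehat H(x)\|\ge1/4 .
\end{equation}

We give every visit a fixed schedule: three groups of $K+1$ raw calls, separated by the two ZNE calls. This schedule can simulate any adaptive order, and it has $3K+5\le8K$ calls. Write $b\prec a$ if the call or output $a$ may depend on the answer to call $b$.

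\begin{lemma}[Hiding]\label{lem:hide}
Fix all randomness except $W$. Suppose that call $a$ returns $\nabla\widehat P+\gamma_a\nabla\widehat Q_{l_a}$ at its query point. Assign to each call, and to the output, a set $I_a$ of some stage $j_a$. Assume that $\gamma_a,l_a,I_a$ do not depend on $W$. Let $O_a=I_a\cup\{(j_a,l_a)\}$ if $\gamma_a\ne0$, and $O_a=I_a$ otherwise. If $O_b\subseteq I_a$ whenever $b\prec a$, then $\|\nabla\widehat H(\widehat x)\|\ge1/4$ with probability at least $1/2$, provided $d$ is large in terms of $n$, $J$ and the number of calls.
\end{lemma}

\begin{proof}
Consider a second run in which call $a$ is answered with the columns of $W$ outside $O_a$ replaced by zero. By induction, its query or output $\widetilde x_a$ depends only on the columns in $I_a$. Given those columns, each $W_e$ with $e\notin I_a$ is uniform on the unit sphere of a subspace of dimension at least $d-Jn$. Chebyshev's inequality gives
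\[
\Pr\Big(|\langle W_e,\rho(\widetilde x_a)\rangle|\ge\frac1{2\sqrt n}\Big)\le\frac{16nD^2}{d-Jn}.
\]
For large $d$, a union bound shows that, with probability at least $1/2$, we have $W^\top\rho(\widetilde x_a)\in\Omega_{I_a}$ for every $a$. On this event, Lemma~\ref{lem:local} applies in a neighborhood of each $\widetilde x_a$, so the modified answer equals the true one. By induction the two runs coincide. Lemma~\ref{lem:local} and~\eqref{eq:large}, applied to the output, finish the proof.
\end{proof}

In Steps III and IV we replace each function $\widehat h$ by $x\mapsto(\lambda^2/L)\widehat h(Lx/\lambda)$, where $L$ is chosen below and
\[
\lambda=\frac\eps{20C_0},\qquad J=\Big\lfloor\frac{FL}{4\lambda^2}\Big\rfloor=\Big\lfloor\frac{100C_0^2FL}{\eps^2}\Big\rfloor .
\]
This multiplies gradients by $\lambda$ and Hessians by $L$, and it makes the initial gap at most $F$. The conclusion of Lemma~\ref{lem:hide} becomes $\|\nabla f(\widehat x)\|\ge\lambda/4$. We call a value of $R$ \emph{insufficient} if every $R$-round algorithm has error at least $c\eps^2$ on some instance.

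\paragraph{Step III: the cost of client drift.}

\begin{lemma}\label{lem:R12}
Every $R\le\max\{2\cR_1,\cR_2/4\}$ is insufficient.
\end{lemma}

\begin{proof}
Let $\mu_*=\min\{\sqrt N,G/\eps,\beta F/\eps^2\}\ge1$, and take $\mu\in\{1,\mu_*\}$. Set $n=\max\{2,\lfloor\mu^2\rfloor\}$, so that $n\le N$ and $\mu^2/2\le n\le2\mu^2$. With $L=\beta/(4C_0\sqrt n)$ we have $J-2\ge2\beta F/(\mu\eps^2)$.

Divide the clients into $n$ groups of sizes $N_l\ge N/(2n)$. A client in group $l$ holds the rescaled function $\widehat P+\gamma_l\widehat Q_l$, where $\gamma_l=N/(nN_l)\le2$. Both of its oracles are exact. The average of these functions is the rescaled $\widehat H$. By~\eqref{eq:C0}, each $f_i$ has smoothness at most $4C_0\sqrt nL=\beta$, and
\[
\|\nabla f_i-\nabla f\|\le3C_0\sqrt n\,\lambda\le\mu\eps\le G .
\]
All client gradients agree at $0$. Hence the instance is valid.

Let $r=\max\{1,\lfloor n/(2S)\rfloor\}$, and suppose that $R\le(J-2)r$. Split the rounds into phases of length $r$, numbered $2,\dots,J-1$. For a call $a$ in phase $j$, let $I_a$ consist of the first $j-1$ blocks and those coordinates $(j,l)$ for which group $l$ contains the caller or was sampled in an earlier round of this phase. There are at most $(r-1)S+1\le n/2$ such coordinates, so $I_a$ has stage $j$. Also $O_a=I_a$. Assign the first $J-1$ blocks to the output. A client does not see other clients' answers from the current round, so Lemma~\ref{lem:hide} applies. Finally,
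\[
(J-2)r\ge\frac{2\beta F}{\mu\eps^2}\max\Big\{1,\frac{\mu^2}{8S}\Big\}.
\]
The choices $\mu=1$ and $\mu=\mu_*$ give the two bounds.
\end{proof}

\paragraph{Step IV: the cost of noise and hardware drift.}

\begin{lemma}\label{lem:R46}
Every $R\le\cR_4/16$ is insufficient. If $U_q>\eps/8$ and $\bar LF\ge\eps^2$, then so is every $R\le\cR_6/2$.
\end{lemma}

\begin{proof}
Take $n=1$ and $L=\ell/C_0$, where $\eps^2/F\le\ell\le\beta$. Then $J-2\ge2\ell F/\eps^2$. Every client holds the rescaled $\widehat H$. For a variance budget $\varsigma^2$, a \emph{masked call} returns the rescaled version of
\[
\nabla\widehat P+\frac Zp\nabla\widehat Q_1,\qquad Z\sim\mathrm{Bernoulli}(p),\qquad p=\frac{\eps^2}{\eps^2+\varsigma^2}.
\]
It is unbiased, with variance at most $(C_0\lambda)^2(1-p)/p\le\varsigma^2$. An unmasked call returns the rescaled $\nabla\widehat P$.

Suppose that there are at most $\ell F\varsigma^2/\eps^4$ masked calls. The expected number with $Z=1$ is then at most $\ell F/\eps^2\le(J-2)/2$. With probability at least $1/2$, there are at most $J-2$ such successes. Fix such an outcome, and order the calls consistently with $\prec$, with the output last. Let $j_a$ be $2$ plus the number of successes before $a$, and let $I_a$ be the first $j_a-1$ blocks. Lemma~\ref{lem:hide} applies, so the expected error is at least $\frac14(\lambda/4)^2$.

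For the first claim, take $\ell=\beta$ and $\varsigma^2=\max\{\sigma^2,\sigma_q^2\}\ge v/2$, and mask all calls. There are at most $8KSR$ of them.

For the second claim, take $\ell=\bar L$ and $\varsigma^2=v_Z$, and mask only the $2SR$ ZNE calls. The raw bias is the rescaled $-\nabla\widehat Q_1$. By~\eqref{eq:C0}, its norm is at most $\eps/20<U_q$ and its Lipschitz constant is at most $\bar L\le L_q$.
\end{proof}

\paragraph{Step V: start-up costs and the bias floor.}

\begin{lemma}\label{lem:R35}
(a) For every $R$, the worst-case error is at least $\min\{U_q^2/\kappa_b^2,\beta F\}$.
(b) If $U_q>\eps/8$, every $R\le\cR_5$ is insufficient.
(c) If $S\le N/2$ and $\zeta_0\ge\eps$, every $R\le\cR_3/4$ is insufficient.
\end{lemma}

\begin{proof}
Let $f(x)=\beta x^2/2+\iota ax$ on $\mathbb R$, where $\iota$ is a uniform sign and $a^2\le\beta F$. The initial gap is at most $F$. Suppose that, on an event of probability $\alpha$ that is independent of $\iota$, no answer depends on $\iota$. Averaging over $\iota$ then gives $\E|f'(\widehat x)|^2\ge\alpha a^2$.

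(a) Let $f_i=f$ and $a^2=\min\{U_q^2/\kappa_b^2,\beta F\}$, and let both oracles return $\beta x$. Then $\alpha=1$.

(b) Let $f_i=f$ and $a=\eps/8$. Raw calls return $\beta x$. ZNE calls return $\beta x+\iota aZ/p$, where $Z\sim\mathrm{Bernoulli}(p)$ and $p=a^2/(a^2+v_Z)$. They are unbiased with variance $v_Z$. All coins are zero with probability at least $1-2SRp\ge1/2$.

(c) Use exact oracles. Give $h$ clients the function $\beta x^2/2+\iota(N/h)ax$, and give the others $\beta x^2/2$. The heterogeneity is at most $Na^2/h$ everywhere. Let $\alpha$ be the probability that none of the $h$ clients is ever sampled, and put $y=\zeta_0^2/(N\eps^2)$.

If $y\ge1$, take $h=1$ and $a^2=y\eps^2\le\beta F$. Then $\alpha=(1-S/N)^R\ge e^{-2SR/N}\ge1/(1+y)$. If $y<1$, take $a=\eps$ and $h=\lceil1/y\rceil\le\min\{N,2/y\}$. Since $\cR_3\le Ny/S$, we get $\alpha\ge1-RSh/N\ge1/2$. In both cases $Na^2/h\le\zeta_0^2\le G^2$ and $\alpha a^2\ge\eps^2/2$.
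\end{proof}

\paragraph{Step VI: final theorem.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The cases omitted above are dominated by other terms. If $\bar LF<\eps^2$, then $\cR_6\le\cR_5$. If $\zeta_0<\eps$, then $\cR_3\le1\le\cR_1$. If $S>N/2$, then $\cR_3\le2\log(1+\beta F/\eps^2)\le2\cR_1$. Hence $\cR(\eps)$ is at most an absolute multiple of the largest threshold in Lemmas~\ref{lem:R12}--\ref{lem:R35}. This proves the first statement. The second is Lemma~\ref{lem:R35}(a).
\end{proof}

\section{Convergence Proof for \NAME}\label{app:upper}

Let $\mu_i=\nabla f_i+b_i$ and $\nu_i$ be the means of the cheap and reference probes. The choice of probes and the condition $\eps\ge8U_q/\kappa_b$ give
\begin{equation}\label{eq:probes}
\|\nu_i-\nabla f_i\|\le\eps/8,\qquad\text{and}\qquad L_q\le\frac\beta{2q}\ \text{ if }q>1 .
\end{equation}
Set $x^T=x^{T-1}-g^{T-1}/(2\beta)$, and define
\[
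\mathcal X=\frac1T\sum_{t<T}\E\|\nabla f(x^t)\|^2,\qquad
\mathcal Y=\frac1T\sum_{t<T}\E\|g^t\|^2,\qquad
\mathcal E=\frac1T\sum_{t<T}\E\|g^t-\nabla f(x^t)\|^2,
\]
\[
\omega=\max\Big\{1,\ \max_{t\le T}\frac{\E f(x^t)-f^\star}F\Big\}.
\]
These quantities are finite, because the probes have bounded variance and means of at most linear growth. We must show that $\mathcal X\le\eps^2$.

\paragraph{Step I: the pooling error.}

\begin{lemma}[Pooling]\label{lem:pool}
Suppose that the reports of client $i$ have mean $a_i$ and variance at most $\varsigma^2$. Then~\eqref{eq:pool} is unbiased for $\bar a$, and its variance is at most
\[
\frac{4\Var_i(a_i)}{N(e^{Sr/N}-1)}+\frac{4\varsigma^2}{Sr}.
\]
If $Sr\ge\Lambda(a)$, the first denominator is at least $a$.
\end{lemma}

\begin{proof}
Let $p=S/N$, and let $n_i\sim\mathrm{Bin}(r,p)$ count the visits to client $i$ in the last $r$ rounds. The error equals
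\[
\frac1{N\pi}\sum_i(I_i-\pi)(a_i-y_0)+\frac1{N\pi}\sum_{i:I_i=1}(Y_i-a_i).
\]
The first sum is centered given $y_0$. The second is centered given $y_0$ and the cohorts. So the estimator is unbiased, and the two sums are orthogonal.

Two given clients are both absent from a round with probability at most $(1-p)^2$. Thus the common covariance $\gamma$ of two distinct indicators $I_i$ is nonpositive, and $|\gamma|\le\pi(1-\pi)$ by Cauchy--Schwarz. Their covariance matrix satisfies
\[
(\pi(1-\pi)-\gamma)\,\mathrm{Id}+\gamma\mathbf 1\mathbf 1^\top\preceq2\pi(1-\pi)\,\mathrm{Id}.
\]
Jensen's inequality gives $\E\|y_0-\bar a\|^2\le\Var_i(a_i)+\varsigma^2$. Hence the first sum has second moment at most
\[
\frac{2(1-\pi)}{N\pi}\big(2\Var_i(a_i)+\varsigma^2\big),\qquad\text{where}\qquad
\frac{1-\pi}{N\pi}\le\frac1{N(e^{Sr/N}-1)}\le\frac1{Sr}.
\]
For the second sum, read $I_i/n_i$ as $0$ when $n_i=0$. Then
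\begin{equation}\label{eq:inverse}
\E\frac{I_i}{n_i}\le2\,\E\frac{I_i}{n_i+1}=\frac{2\Pr(\mathrm{Bin}(r+1,p)\ge2)}{(r+1)p}\le\frac{2\pi^2}{rp}.
\end{equation}
The last step holds because two successes require a first success within $r$ trials and then another within at most $r$ further trials. The reports are independent, so the second sum has second moment at most $(N\pi)^{-2}N\varsigma^2\cdot2\pi^2/(rp)=2\varsigma^2/(Sr)$. Adding the two bounds proves the lemma.
\end{proof}

\paragraph{Step II: the error on one edge.}
Let $\xi^0=g^0-\bar\nu(x^0)$. For $t\ge1$, let $\xi^t$ be $D^t$ minus its conditional mean given everything before that call to \textsc{Pool}. These are martingale differences. With $\tau=\tau(t)$, put
\[
M_t=\frac1\tau\sum_{s=t-\tau}^{t-1}\E\|g^s\|^2,\qquad\text{so that}\qquad
\E\|x^t-x^{t-\tau}\|^2\le\frac{\tau^2M_t}{4\beta^2}.
\]

\begin{lemma}[Edge variance]\label{lem:edge}
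We have $\E\|\xi^0\|^2\le12\eps^2/A$. For $t\ge1$ and $\tau=\tau(t)$,
\[
\E\|\xi^t\|^2\le\frac{36w_\tau(M_t+\omega\eps^2)+8w'_\tau\eps^2}A .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:probes}, $\Var_i(\nu_i(x^0))\le2(\zeta_0^2+\eps^2)$. Lemma~\ref{lem:pool} and~\eqref{eq:schedule} then give $\E\|\xi^0\|^2\le8\eps^2/A+4\eps^2/A$.

For $t\ge1$, write the mean report as $a_i=d_i+e_i$. Here $d_i=\nabla f_i(x^t)-\nabla f_i(x^{t-\tau})$, and $e_i$ is the difference of the probe's biases at the two points. Smoothness gives $\E\|d_i\|^2\le\tau^2M_t/4$. Assumption~\ref{a2} and $\|\nabla f\|^2\le2\beta(f-f^\star)$ give $\E\Var_i(\nabla f_i(x^s))\le\omega\zeta^2$ for every $s$. Therefore
\[
\E\Var_i(d_i)\le\min\{\tau^2M_t/4,\ 4\omega\zeta^2\}.
\]
If $\tau\ge q$, then $\|e_i\|\le\eps/4$. If $\tau<q$, then $L_q\le\beta/(2\tau)$ by~\eqref{eq:probes}, so $\E\|e_i\|^2\le M_t/16$. Since $u_\tau\ge1$ and $\omega\ge1$,
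\[
\E\Var_i(a_i)\le\min\{\tau^2M_t/2,\ 8\omega\zeta^2\}+\frac{M_t+\eps^2}8\le9u_\tau^2(M_t+\omega\eps^2).
\]
Apply Lemma~\ref{lem:pool} conditionally, with $\varsigma^2=2V_\tau$ and the schedule~\eqref{eq:schedule}, and take expectations.
\end{proof}

\paragraph{Step III: the error along the tree.}

\begin{lemma}[Tracking error]\label{lem:tree}
\[
\mathcal E\le3\Big(\frac{\eps^2}{64}+\frac{\mathcal Y}{16}+\frac{\mathcal Y+\omega\eps^2}{500}\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathrm{path}(s)$ consist of $s$ and the indices obtained by repeatedly applying $t\mapsto t-\tau(t)$, down to $0$. This map clears the lowest nonzero binary digit. So the path uses levels below $q$ until it reaches $a(s)=q\lfloor s/q\rfloor$, and levels at least $q$ afterwards. The conditional means telescope to $\bar\mu(x^s)-\bar\mu(x^{a(s)})+\bar\nu(x^{a(s)})$. Hence
\begin{equation}\label{eq:split}
g^s-\nabla f(x^s)=(\bar\nu-\nabla f)(x^{a(s)})+\big[\bar b(x^s)-\bar b(x^{a(s)})\big]+\sum_{t\in\mathrm{path}(s)}\xi^t .
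\end{equation}
We bound the mean square of each term, averaged over $s<T$.

1. \textbf{Reference bias.} By~\eqref{eq:probes}, it contributes at most $\eps^2/64$.

2. \textbf{Raw bias.} This term is zero if $q=1$. Otherwise its squared norm is at most $\frac{L_q^2q}{4\beta^2}\sum_{t=a(s)}^{a(s)+q-1}\|g^t\|^2$. Each $t$ occurs for $q$ values of $s$, so the contribution is at most $L_q^2q^2\mathcal Y/(4\beta^2)\le\mathcal Y/16$.

3. \textbf{Noise.} The paths are deterministic and the $\xi^t$ are orthogonal. An index $t\ge1$ lies on $\mathrm{path}(s)$ exactly when $t\le s<t+\tau(t)$. So the contribution equals
\[
\E\|\xi^0\|^2+\frac1T\sum_{t=1}^{T-1}\tau(t)\,\E\|\xi^t\|^2 .
\]
The intervals $[t-\tau,t)$ of a given level $\tau$ are disjoint. Therefore $\sum_{\tau(t)=\tau}\tau M_t\le T\mathcal Y$ and $\sum_{\tau(t)=\tau}\tau\le T$. Each of $\sum_\tau w_\tau$ and $\sum_\tau w'_\tau$ is at most $2/(1-2^{-1/2})<7$. By Lemma~\ref{lem:edge}, the contribution is at most
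\[
\frac{12\eps^2+252(\mathcal Y+\omega\eps^2)+56\eps^2}A\le\frac{\mathcal Y+\omega\eps^2}{500}.
\]
Combining the three bounds in~\eqref{eq:split} proves the lemma.
\end{proof}

\paragraph{Step IV: descent.}

\begin{lemma}[Accuracy]\label{lem:descent}
$\mathcal X\le\eps^2$.
\end{lemma}

\begin{proof}
Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
\[
f(x^{t+1})\le f(x^t)-\frac1{4\beta}\Big(\|\nabla f(x^t)\|^2+\frac12\|g^t\|^2-\|g^t-\nabla f(x^t)\|^2\Big).
\]
Sum this over all $t<T$, and also over each initial segment. Since $32\beta F/\eps^2\le T\le64\beta F/\eps^2$, we obtain
\[
\mathcal X+\frac{\mathcal Y}2\le\frac{\eps^2}8+\mathcal E,\qquad
\omega\le1+\frac{T\mathcal E}{4\beta F}\le1+\frac{16\mathcal E}{\eps^2}.
\]
In particular $\mathcal Y\le\eps^2/4+2\mathcal E$. Substituting into Lemma~\ref{lem:tree} yields
\[
\mathcal E\le\frac{3\eps^2}{32}+\frac{3\mathcal E}8+\frac3{500}\Big(\frac{5\eps^2}4+18\mathcal E\Big)\le\frac{\eps^2}8+\frac{\mathcal E}2 .
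\]
Thus $\mathcal E\le\eps^2/4$ and $\mathcal X\le3\eps^2/8$.
\end{proof}

\paragraph{Step V: counting rounds.}

\begin{lemma}[Round count]\label{lem:rounds}
Algorithm~\ref{alg} uses $\mathcal O(\cR(\eps))$ rounds.
\end{lemma}

\begin{proof}
There are $T/(2\tau)$ indices of level $\tau$. Including the first round of each \textsc{Pool} and the ceilings, the number of rounds is at most
\[
2T+\frac1S\Lambda\big(A(1+\zeta_0^2/\eps^2)\big)
+\frac TS\sum_\tau\frac1\tau\Lambda\Big(\frac{Au_\tau^2}{w_\tau}\Big)
+\frac A{S\eps^2}\Big(V+T\sum_\tau\frac{V_\tau}{\tau w'_\tau}\Big).
\]
The first term is $\mathcal O(\cR_1)$. The function $\Lambda$ is concave with $\Lambda(0)=0$ and $\Lambda(a)\le a$, so $\Lambda(A(1+y))\le A+A\Lambda(y)$. The second term is therefore $\mathcal O(1+\cR_3)$.

For the third term, the levels $\tau\le m$ contribute at most $A\sum_{\tau\le m}\sqrt{m\tau}=\mathcal O(m)$ to the sum. If some level has $\tau>m$, then $m$ equals $1+\zeta/\eps$ or $\sqrt N$. We claim that in both cases
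\[
\Lambda(Au_\tau^2/w_\tau)\le5Am^2\sqrt{\tau/m}.
\]
In the first case, use $u_\tau\le m$ and $\Lambda(a)\le a$. In the second, the left side is at most $m^2\log(1+A(\tau/m)^{5/2})$, and we use $\log(1+y)\le5y^{1/5}$. So these levels contribute at most $5Am\sum_{\tau>m}\sqrt{m/\tau}=\mathcal O(m)$. The third term is thus $\mathcal O(Tm/S)=\mathcal O(\cR_1+\cR_2)$.

For the last term,
\[
\sum_\tau\frac{V_\tau}{\tau w'_\tau}=\frac vk\sum_{\tau<q}\frac1{\sqrt\tau}+V\sum_{\tau\ge q}\frac1{\sqrt{q\tau}}=\mathcal O\Big(\frac vK+\frac Vq\Big).
\]
If $U_q\le\eps/8$, then $V=v/k$ and the last term is $\mathcal O(\cR_4)$. Otherwise $V=v_Z$, and either $q=T$ or $q\ge\beta/(4\bar L)$. In both situations
\begin{equation}\label{eq:Tq}
T/q-1=\mathcal O(\bar LF/\eps^2),
\end{equation}
so the last term is $\mathcal O(\cR_4+\cR_5+\cR_6)$.
\end{proof}

\paragraph{Step VI: final statements.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
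A visit uses at most $2k\le K+1$ raw calls or at most two ZNE calls. The output satisfies $\E\|\nabla f(\widehat x)\|^2=\mathcal X$. Lemmas~\ref{lem:descent} and~\ref{lem:rounds} give the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $C_1$ be the constant in Theorem~\ref{thm:upper}, and put $c=1/(6C_1)$. Take $\eps^2$ to be a large absolute multiple of the displayed bound. If $\eps^2>\beta F$, return $x^0$, whose squared gradient norm is at most $2\eps^2$. Otherwise $\eps\ge8U_q/\kappa_b$, and substitution shows that each of $\cR_1,\dots,\cR_4$ is at most $cR$. If the last minimum in the bound equals $U_q^2$, then $\eps\ge8U_q$ and $\cR_5=\cR_6=0$. If it does not, substitution gives $\cR_5,\cR_6\le cR$. So Theorem~\ref{thm:upper} needs at most $R$ rounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Run Algorithm~\ref{alg} with $\zeta=\infty$, so that $u_\tau=\tau$. A change is needed only when $U_q>\eps/8$, and then only for the $T/q-1$ indices $t\ge1$ of level $\tau\ge q$.

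For such an index, make two passes of $r=r_\tau+\lceil N/S\rceil$ rounds each. Every visit makes one ZNE call, at $x^t$ in the first pass and at $x^{t-\tau}$ in the second. Let $(I_i,Y_i)$ and $(I'_i,Y'_i)$ be the indicators and average reports of the two passes, and set
\[
D^t=\frac1{N\pi^2}\sum_{i:I_iI'_i=1}(Y_i-Y'_i),\qquad\pi=1-(1-S/N)^r\ge\frac12 .
\]
This is conditionally unbiased for $\bar a$, where $a_i=\nu_i(x^t)-\nu_i(x^{t-\tau})$. Split its error into a sampling part and a noise part, as in Lemma~\ref{lem:pool}.

The indicators $I_iI'_i$ have mean $\pi^2$ and a common nonpositive covariance, because the passes are independent. The covariance bound in that lemma, together with $(1+\pi)/\pi\le3$, bounds the second moment of the sampling part by
\[
\frac{2(1-\pi^2)}{N\pi^2}\cdot\frac1N\sum_i\|a_i\|^2\le\frac6{N(e^{Sr/N}-1)}\cdot\frac1N\sum_i\|a_i\|^2 .
\]
By~\eqref{eq:inverse}, the second moment of the noise part is at most
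\[
\frac{N\cdot2V}{N^2\pi^4}\cdot\pi\cdot\frac{2\pi^2N}{Sr}\le\frac{8V}{Sr}.
\]
The bounds on $d_i$ and $e_i$ in Lemma~\ref{lem:edge} give $\E\|a_i\|^2\le\tau^2(M_t+\eps^2)$. Hence
\[
\E\|\xi^t\|^2\le\frac{6w_\tau(M_t+\eps^2)+8w'_\tau\eps^2}A .
\]
So the conclusion of Lemma~\ref{lem:edge} still holds, and Steps III and IV apply unchanged. The number of rounds is at most twice the previous count plus $2\lceil N/S\rceil(T/q-1)$. By~\eqref{eq:Tq}, the added term is $\mathcal O(N\bar LF/(S\eps^2))$.
\end{proof}

\end{document}
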